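# Exactness and conservatism of robust energy-to-peak analysis with integral quadratic constraints in discrete time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how conservative bounds on the robust energy-to-peak gain are when they invoke an integral quadratic constraint (IQC) at only a few horizons, as the two-horizon test of Schwenkel et al. does. We consider a stable discrete-time system with $m$ independent causal norm-bounded uncertainty blocks, all excitable by the disturbance, and with scaled small-gain level $a<1$. With diagonal scalings as multipliers, the bound exceeds the true gain by at most the factor $\sqrt{1+m(1+a)/(1-a)}$. This factor is attained for every $m$, every $a$, and every fixed number of horizons. For one block and a scalar output, linear matrix inequalities (LMIs) that use the last $N+1$ horizons converge to the true gain with error $O(1/N)$. For one block and any output, the closed reachable set is convex and is recovered direction by direction. Convergence to the true gain can fail for two blocks, and approximating the gain within $m^{1/2-\varepsilon}$ is NP-hard.

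**Keywords:** robust control, integral quadratic constraints, energy-to-peak gain, S-procedure, reachability

## 1 Introduction

This article studies the gap between the worst-case energy-to-peak gain of an uncertain system and the bounds on it that are computed with IQCs [2]. The starting point is the LMI test of Schwenkel, Köhler, Müller, Scherer, and Allgöwer [1, Theorem 3(ii)]. To bound the output at time $t$, this test invokes a finite horizon IQC twice, at the horizons $t$ and $t+1$, with two independent multipliers. The IQC also holds at all earlier horizons. We ask how much is lost by using only two of them, and whether using more recovers the true gain.

*Contribution.* We answer both questions for $m$ independent causal contractions, which may be nonlinear or time-varying, with diagonal scalings as multipliers. The plant is stable, has scaled small-gain level $a<1$, and has no block that the disturbance cannot excite.

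- First, the worst-case conservatism of the test is exactly $\sqrt{1+m(1+a)/(1-a)}$, and no fixed number of additional horizons lowers this constant (Theorem 2).
- Second, our main result shows that, for a given plant with one block and a scalar output, the bound converges to the true gain as the number of horizons grows (Theorem 3). This extends to a single dynamic IQC with terminal cost that satisfies a continuation property (Corollary 1).
- Third, both restrictions are needed. The gain is NP-hard to compute for one block with a vector output, and NP-hard to approximate within $m^{1/2-\varepsilon}$ for $m$ blocks (Theorem 4). The limit of the bounds can be conservative for two blocks, and arbitrarily so for three (Examples 2 and 3).

*Related work on IQC analysis.* Finite horizon IQCs with terminal cost are due to Scherer and Veenman [3]. Upper bounds on reachable sets and on the gain from the disturbance energy to a terminal output are given in [1, 3, 4, 5]. The closest work to Theorem 3 is that of Rousse, Garoche, and Henrion [6], who use one IQC at all times through a time-varying scaling. Under topological assumptions, they recover the reachable set of a continuous-time system at a fixed time from a given initial set. The idea of weighting all horizons is theirs. Their model has no separate energy-bounded disturbance. Here, the disturbance has its own constraint and supplies the energy of the uncertainty, which makes the constraints at the individual horizons nonconvex.

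*Related work on exactness.* For the uncertainties considered here, diagonal scalings are exact for stability and for the induced $\ell_2$-gain, for any number of blocks [7, 8]. We borrow from these works the technique of concatenating widely separated copies of a signal. It does not apply directly to a peak, which only one of the copies can produce. It is also known from robust $\mathcal H_2$ analysis that causality of the uncertainty can affect the worst case [9]. To our knowledge, neither a sharp conservatism factor nor a convergent LMI test was available for the energy-to-peak gain under these uncertainties.

*Outline.* Section 2 fixes the setting and proves the lemma on which our lower bounds on the true gain rest. Section 3 introduces the test with several horizons and its dual description. Section 4 contains the main results, and Section 5 gives three examples.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell_2$-norm, $\mathbf 1$ for the all-ones vector, and $e_i$ for the $i$th unit vector. Inequalities between vectors hold entrywise. For a quadratic form $f$, the relation $f\prec0$ means that $f$ is negative definite. Signals are real and vanish at negative times.

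## 2 Setup and Preliminaries

### 2.1 Uncertainty and performance criterion

The plant $G$ has the input $v=(p,w)$ and is given by
$$
x_{k+1}=Ax_k+Bv_k,\qquad q_k=C^qx_k+D^qv_k,\qquad z_k=C^zx_k+D^zv_k,\qquad x_0=0, \tag{1}
$$
with $x_k\in\mathbb R^{n_x}$. We partition $p=(p^1,\dots,p^m)$ and $q=(q^1,\dots,q^m)$ into vectors of arbitrary sizes. The *supply* $\sigma_k\in\mathbb R^m$ and the *surplus* $b_t\in\mathbb R^m$ are
$$
\sigma^i_k\triangleq|q^i_k|^2-|p^i_k|^2,\qquad b_t\triangleq\sum_{k=0}^{t-1}\sigma_k, \tag{2}
$$
with $b_t=0$ for $t\le0$.

The set $\boldsymbol\Delta$ consists of all $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_m)$ with causal $\Delta_i$ such that $p=\Delta(q)$ satisfies the hard IQCs $b_t\ge0$ for all $q$ and $t$. The *worst-case energy-to-peak gain* $\gamma_\star$ is the supremum of $|z_t|/\|w\|$ over all $t$, all $w\in\ell_2\setminus\{0\}$, all $\Delta\in\boldsymbol\Delta$, and all solutions of (1) with $p=\Delta(q)$.

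Let $G^{qp}$ be the channel $p\to q$. The *scaled small-gain level* $a$ is the infimum of all $\bar a\geq0$ for which there are $d_1,\dots,d_m>0$ with
$$
\sum_i d_i\|(G^{qp}p)^i\|^2\le\bar a^2\sum_i d_i\|p^i\|^2\qquad\text{for all }p\in\ell_2. \tag{3}
$$
By causality, (3) also holds on every finite horizon. For $m=1$ we have $a=\|G^{qp}\|_\infty$. The following two assumptions hold throughout, except in Corollary 1.

**Assumption 1 (Small gain).** The matrix $A$ is Schur stable and $a<1$.

**Assumption 2 (No idle blocks).** The blocks can be numbered so that, for every $i$, the transfer matrix from $(w,p^1,\dots,p^{i-1})$ to $q^i$ is nonzero.

If Assumption 2 fails, then some set of blocks is driven neither by $w$ nor by the other blocks. By (3), their outputs vanish in closed loop, so they can be deleted without changing $\gamma_\star$.

### 2.2 Admissible inputs

From now on, an *input* is a finitely supported sequence $v=(p,w)$ applied to the open-loop plant (1). Its *energy* is $E(v)\triangleq\|w\|^2$, and $b_\infty(v)\triangleq\lim_{t\to\infty}b_t(v)$. The input is *admissible* if $b_t(v)\ge0$ for all $t$.

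Let $v_{<s}$ be $v$ set to zero from time $s$ on. Its surplus agrees with that of $v$ up to horizon $s$ and is nondecreasing afterwards. Hence truncation preserves admissibility, and
$$
b_\infty(v_{<s})\ge b_s(v). \tag{4}
$$

An *ensemble* $\mathbf v$ is a finite list of inputs, called its members. Quadratic quantities such as $E$, $b_s$, and $|z_t|^2$ are summed over the members. Scaling, delay, and truncation act on each member.

Suppose that $\mathbf v$ is supported on $[0,t]$ and $b_{t+1}(\mathbf v)\ge0$. In the $d$-weighted norm on $[0,t]$, inequality (3) gives $\|p\|_d\le\|q\|_d\le\bar a\|p\|_d+c\|w\|$ with some $\bar a<1$ and some constant $c$. Since $A$ is Schur stable, there is a constant $c_1$, independent of $t$ and $\mathbf v$, with
$$
\|v\|^2(\mathbf v)+\|x\|^2(\mathbf v)\le c_1E(\mathbf v). \tag{5}
$$

Define the *reachable set*
$$
\mathcal R\triangleq\operatorname{cl}\{z_t(v)\mid t\in\mathbb N,\ v\text{ admissible},\ E(v)\le1\}.
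$$
It is compact by (5), and $\theta\mathcal R\subseteq\mathcal R$ for $|\theta|\le1$. The next lemma is a known interpolation fact [10], for which we include a short proof.

**Lemma 1 (Realization).** *The set $\mathcal R$ is the closure of the set of closed-loop outputs $z_t$ with $\Delta\in\boldsymbol\Delta$ and $\|w\|\le1$, and $\gamma_\star=\max_{\zeta\in\mathcal R}|\zeta|$. Both statements remain true if $\Delta$ is restricted to linear time-varying operators with a well-posed loop.*

*Proof.* A closed-loop solution truncated after time $t$ is an admissible input.

Conversely, let $v$ be admissible. The vectors $(\sqrt{b^i_k},q^i_k)$ and $(\sqrt{b^i_{k+1}},p^i_k)$ have the same norm, so a matrix $\Gamma^i_k$ of norm at most one maps the first to the second. The recursions $(\xi^i_{k+1},p^i_k)=\Gamma^i_k(\xi^i_k,q^i_k)$ with $\xi^i_0=0$ define a linear $\Delta\in\boldsymbol\Delta$ that reproduces $v$. The loop is well-posed because the feedthrough of $G^{qp}$ has weighted norm less than one by (3). The formula for $\gamma_\star$ follows since admissibility is invariant under scaling. ∎

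### 2.3 Prepayment

An input that violates the IQCs can become admissible if a surplus is built up long before it starts. The next lemma shows that only the final surplus of this preparatory phase matters.

**Lemma 2 (Prepayment).**

*(i) There is an admissible input $v^\circ$ with $b_\infty(v^\circ)\ge\mathbf 1$.*

*(ii) Let $v$ be an input supported on $[0,t]$, and let $\mathbf u$ be an ensemble with $b_\infty(\mathbf u)+b_s(v)\ge0$ for $s=0,\dots,t+1$. Then $z_t(v)\in\sqrt{E(\mathbf u)+E(v)}\;\mathcal R$.*

*Proof.* For inputs $u$ and $v$, let $u\oplus_Tv$ be the sum of $u$ and of $v$ delayed by $T$ steps, where $T$ lies beyond the support of $u$. The energies add, and $b_s(u\oplus_Tv)=b_s(u)$ for $s\le T$. The response to $u$ after time $T$ tends to zero in $\ell_2$. Hence, as $T\to\infty$,
$$
b_{T+s}(u\oplus_Tv)\to b_\infty(u)+b_s(v)\ \text{ uniformly in }s\in\mathbb N\cup\{\infty\},\qquad z_{T+t}(u\oplus_Tv)\to z_t(v). \tag{6}
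$$

(i) Suppose that $u$ is admissible, with $b^l_\infty(u)>0$ for $l<i$ and $p^l=0$ for $l\ge i$. For $i=1$ we can take $u=0$. By Assumption 2, there is an input $v$ with $p^l=0$ for $l\ge i$ and $q^i\ne0$. For small $\delta>0$ and large $T$, the input $u\oplus_T\delta v$ is admissible: the entries $l<i$ of its surplus are nonnegative by (6), and the others because $p^l=0$. It also satisfies $b^l_\infty>0$ for $l\le i$. After $m$ such steps and a scaling we obtain $v^\circ$.

(ii) The hypothesis for $s=0$ gives $b_\infty(\mathbf u)\ge0$. Let $K$ be the sum of $\sup_{i,s}|b^i_s(u)|$ over the members $u$ of $\mathbf u$. Fix $\eta>0$ and a positive integer $L\ge2K/\eta$. We concatenate

1. the input $\sqrt\eta\,v^\circ$,
2. $L$ rounds, each consisting of all members of $\mathbf u/\sqrt L$ in turn,
3. the input $v$.

Apart from the errors in (6), the surplus during round $l+1$ is at least
$$
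\eta\mathbf 1+\tfrac lL\,b_\infty(\mathbf u)-\tfrac KL\mathbf 1\ge\tfrac\eta2\mathbf 1 .
$$
From the start of $v$ on, it is at least $\eta\mathbf 1+b_\infty(\mathbf u)+b_s(v)\ge\eta\mathbf 1$. There are finitely many pieces, so sufficiently long pauses make the total error smaller than $\eta/2$. The concatenation is then admissible, and its energy is $E_\eta=\eta E(v^\circ)+E(\mathbf u)+E(v)$. Letting the last pause grow gives $z_t(v)\in\sqrt{E_\eta}\,\mathcal R$. Since $\mathcal R$ is compact, we can let $\eta\to0$. ∎

## 3 Robustness analysis with several horizons

Fix $N\ge1$. The decision variables are $\gamma^2$, symmetric matrices $P_1,\dots,P_N$, and vectors $0\le\lambda_0\le\dots\le\lambda_N$ in $\mathbb R^m$. Set $P_0=0$, and set $P_j=P_N$ and $\lambda_j=\lambda_N$ for $j>N$. Through (1) and (2), the expressions
$$
\ell_0\triangleq\lambda_0^\top\sigma-\gamma^2|w|^2+|z|^2,\qquad \ell_j\triangleq\lambda_j^\top\sigma-\gamma^2|w|^2\quad(j\ge1)
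$$
are quadratic forms in $(x,v)$. Let $\gamma_N$ be the infimum of all $\gamma>0$ for which the LMIs
$$
(Ax+Bv)^\top P_j(Ax+Bv)-x^\top P_{j+1}x+\ell_j(x,v)\prec0,\qquad j=0,\dots,N, \tag{7}
$$
are feasible. The size of each LMI is independent of $N$.

For $N=1$, dividing (7) by $\gamma$ gives the energy-to-peak test of [1, Theorem 3(ii)] with the filter $\Psi=I$ and diagonal scalings. There, $\lambda_0$ corresponds to $M_2$ and $\lambda_1$ to $M_1+M_2$. The condition $P_1\succ0$ follows from the LMI with $j=0$.

We call an ensemble *$(t,N)$-admissible* if it is supported on $[0,t]$ and its summed surplus satisfies $b_s\ge0$ for $s=t+1-N,\dots,t+1$.

**Theorem 1 (Dual description).** *The number $\gamma_N$ is the smallest $\gamma\geq0$ such that $|z_t|^2(\mathbf v)\le\gamma^2E(\mathbf v)$ for all $t$ and all $(t,N)$-admissible ensembles $\mathbf v$. In particular, $\gamma_\star\le\gamma_{N+1}\le\gamma_N<\infty$.*

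*Proof.* Denote this smallest number by $\bar\gamma$. It is finite by (5). With $\lambda_{-1}=0$, every input supported on $[0,t]$ satisfies
$$
\sum_{k=0}^t\ell_{t-k}(x_k,v_k)=|z_t|^2-\gamma^2E+\sum_{j=0}^N(\lambda_j-\lambda_{j-1})^\top b_{t+1-j}. \tag{8}
$$
If (7) holds, we apply the inequality with index $t-k$ at time $k$ and sum over $k$. The terms with $P_j$ telescope to zero, so (8) is nonpositive. Summing over the members of an ensemble gives $\bar\gamma\le\gamma_N$.

Conversely, let $\gamma>\bar\gamma$ and $\varepsilon=(\gamma^2-\bar\gamma^2)/c_1$. By (5), the quantity $f\triangleq|z_t|^2-\gamma^2E+\varepsilon\|v\|^2$ is nonpositive on $(t,N)$-admissible ensembles. Consider the vectors $(f,b_{t+1},\dots,b_{t+1-N})$ for all $t$ and all ensembles supported on $[0,t]$. They form a convex cone, because ensembles can be scaled, delayed to a common $t$, and joined. This cone does not meet the open positive orthant. Hence there is a nonzero $(\theta,\mu_0,\dots,\mu_N)\ge0$ such that
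$$
\theta f+\sum_{j=0}^N\mu_j^\top b_{t+1-j}\le0
$$
on the cone. Evaluating this at $v^\circ$ for large $t$ shows that $\theta>0$, so we may take $\theta=1$.

With $\lambda_j=\mu_0+\dots+\mu_j$, the expression (8) is at most $-\varepsilon\|v\|^2$. Lemma 4 in the Appendix now yields matrices $P_j$ that satisfy (7). Thus $\gamma_N\le\bar\gamma$. The last claim follows with Lemma 1. ∎

**Remark 1 (Terminal cost).** The last sum in (8) equals
$$
\sum_{k=0}^t\lambda_N^\top\sigma_k-\sum_{j=0}^{N-1}(\lambda_N-\lambda_j)^\top\sigma_{t-j}.
$$
Its nonnegativity is a finite horizon IQC with terminal cost in the sense of [1, 3], whose filter stores the last $N$ samples of $(q,p)$. The associated frequency-domain multiplier is constant. Thus the improvement with $N$ comes entirely from the terminal cost.

## 4 Conservatism and exactness

Theorem 1 exposes two sources of conservatism. The early horizons are ignored, and the remaining constraints hold only after summation over an ensemble. Subsection 4.1 bounds their combined effect, Subsection 4.2 removes both for one block, and Subsection 4.3 shows what cannot be improved efficiently.

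### 4.1 The sharp factor

**Theorem 2 (Conservatism).** *For all $N\ge1$ and all signal dimensions,*
$$
\gamma_\star\le\gamma_N\le\sqrt{1+m\,\frac{1+a}{1-a}}\;\gamma_\star. \tag{9}
$$
*For every $m\ge1$, $N\ge1$, and $a\in[0,1)$, there is a plant with scalar blocks, scalar $w$ and $z$, and $\gamma_\star>0$ for which the second inequality is an equality.*

*Proof. Step 1: Build a surplus in one block.* Fix $\bar a\in(a,1)$ and weights $d$ that satisfy (3), and put $\bar g=(1+\bar a)/(1-\bar a)$. Let $\mathbf v$ be $(t,N)$-admissible. Stack its signals over the times $0,\dots,t$ and over the members into vectors $\mathsf p,\mathsf q,\mathsf w$. Then $\mathsf q=T\mathsf p+T'\mathsf w$ for matrices $T$ and $T'$, where $T$ has weighted norm at most $\bar a$. Since $b_{t+1}(\mathbf v)\ge0$, there are matrices $\Gamma_l$ of norm at most one with $\mathsf p^l=\Gamma_l\mathsf q^l$.

Fix $i$. By the contraction principle in the weighted norm, the equations
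$$
\hat q=T\hat p,\qquad\hat p^i=\mathsf p^i,\qquad\hat p^l=\Gamma_l\hat q^l\quad(l\ne i)
$$
have a solution. It satisfies
$$
\sum_ld_l|\hat q^l|^2\le\bar a^2d_i|\mathsf p^i|^2+\sum_{l\ne i}d_l|\hat q^l|^2,
$$
and hence $|\hat q^i|\le\bar a|\mathsf p^i|$.

Let $\mathbf u_i$ be the ensemble with stacked input $(\mathsf p-\theta\hat p,\mathsf w)$, where $\theta=1/(1+\bar a)$. Its stacked uncertainty input is $\mathsf q-\theta\hat q$. For $l\ne i$ we have $\mathsf p^l-\theta\hat p^l=\Gamma_l(\mathsf q^l-\theta\hat q^l)$, so $b^l_{t+1}(\mathbf u_i)\ge0$. For block $i$,
$$
b^i_{t+1}(\mathbf u_i)\ge\big((1-\theta\bar a)^2-(1-\theta)^2\big)|\mathsf p^i|^2=|\mathsf p^i|^2/\bar g .
$$
With (4), this gives
$$
b_\infty(\mathbf u_i)\ge\bar g^{-1}|\mathsf p^i|^2e_i,\qquad E(\mathbf u_i)=E(\mathbf v). \tag{10}
$$

*Step 2: Prepay each member.* For a member $v=(p,w)$ of $\mathbf v$, put $\alpha_i(v)=\|p^i\|^2/|\mathsf p^i|^2$, with $0/0=0$. We have $b^i_s(v)\ge-\|p^i\|^2$ for all $s$. By (10), Lemma 2 applies to $v$ and the union of the ensembles $\sqrt{\bar g\,\alpha_i(v)}\,\mathbf u_i$. It gives
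$$
|z_t(v)|^2\le\gamma_\star^2\Big(E(v)+\bar g\,E(\mathbf v)\sum_{i=1}^m\alpha_i(v)\Big).
$$
For each $i$, the numbers $\alpha_i(v)$ sum to at most one over the members. Hence $|z_t|^2(\mathbf v)\le\gamma_\star^2(1+m\bar g)E(\mathbf v)$. Theorem 1 and the limit $\bar a\downarrow a$ prove (9).

*Step 3: Sharpness.* Put $g=(1+a)/(1-a)$ and $y^0=w$, and consider the finite impulse response plant
$$
\begin{aligned}
q^i_k&=a\,p^i_{k-1}+(1-a)\,y^{i-1}_k,\qquad y^i_k=(1+a)\,p^i_{k-1}-a\,y^{i-1}_k\qquad(i=1,\dots,m),\\
z_k&=w_{k-N}+g\sum_{i=1}^mp^i_{k-N-1}.
\end{aligned} \tag{11}
$$
Here $G^{qp}$ is a unit delay times a triangular matrix with diagonal entries $a$, so the scaled small-gain level is $a$. Assumption 2 holds in the given order.

Expanding the squares shows that
$$
g\big((q^i_k)^2-(p^i_{k-1})^2\big)=(y^{i-1}_k)^2-(y^i_k)^2 .
$$
Summing over $i$ and over $k<s$ gives $g\sum_i\big(b^i_s+(p^i_{s-1})^2\big)\le\sum_{k<s}w_k^2$. By the Cauchy–Schwarz inequality, every input therefore satisfies
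$$
z_{s+N}^2\le(1+mg)\Big(w_s^2+g\sum_i(p^i_{s-1})^2\Big)\le(1+mg)\big(E-g\mathbf 1^\top b_s\big). \tag{12}
$$
Thus $\gamma_\star\le\sqrt{1+mg}$.

Now take $p_0=\mathbf 1$, $w_1=1$, and all other input values zero. Then $q_1=\mathbf 1$ and $b_s=0$ for $s\ge2$. This input is $(N+1,N)$-admissible, with $E=1$ and $z_{N+1}=1+mg$. Hence $\gamma_N\ge1+mg$. Together with (9), we obtain $\gamma_N=1+mg$ and $\gamma_\star=\sqrt{1+mg}$. ∎

### 4.2 Exactness for one block

For one block, summation over an ensemble costs nothing. The idea is to keep one linear combination of the members in place and to move the orthogonal ones into the distant past, where they prepay for it.

**Lemma 3 (Reduction to one input).** *Let $m=1$. Let $\mathbf v=(v^{(1)},\dots,v^{(R)})$ be supported on $[0,t]$, and let $\mathbf u$ be an ensemble with $b_\infty(\mathbf u)+b_s(\mathbf v)\ge0$ for $s=0,\dots,t+1$. Then, for every unit vector $\alpha\in\mathbb R^R$,*
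$$
\sum_{r=1}^R\alpha_r\,z_t(v^{(r)})\in\sqrt{E(\mathbf u)+E(\mathbf v)}\;\mathcal R .
$$

*Proof.* Mixing the members of $\mathbf v$ with an orthogonal matrix leaves all summed quadratic quantities unchanged. Using a matrix with first row $\alpha^\top$, we may assume that $\alpha=e_1$.

Put $\mathbf v'=(v^{(2)},\dots,v^{(R)})$. Because $m=1$, the surplus $b_s(\mathbf v')$ is a scalar and has a maximizer $s^*\in\{0,\dots,t+1\}$. Let $\mathbf u'$ be the union of $\mathbf u$ and $\mathbf v'_{<s^*}$. By (4), for $s=0,\dots,t+1$,
$$
b_\infty(\mathbf u')+b_s(v^{(1)})\ge b_\infty(\mathbf u)+b_s(\mathbf v')+b_s(v^{(1)})\ge0 .
$$
Moreover, $E(\mathbf u')+E(v^{(1)})\le E(\mathbf u)+E(\mathbf v)$. Lemma 2 completes the proof. ∎

**Theorem 3 (Exactness).** *Let $m=1$.*

*(i) There is a constant $C$, independent of $N$ and of $(C^z,D^z)$, such that for every scalar output $z$ and all $N\geq1$,*
$$
\gamma_\star\le\gamma_N\le\sqrt{1+C/N}\;\gamma_\star. \tag{13}
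$$

*(ii) For an output of any dimension, $\mathcal R$ is convex. If $\gamma_N(c)$ denotes the bound for the scalar output $c^\top z$, then*
$$
\mathcal R=\{\zeta\mid|c^\top\zeta|\le\gamma_N(c)\text{ for all }c\text{ and }N\}.
$$

*Proof.* (i) Let $\mathbf v$ be $(t,N)$-admissible. After a delay, we may assume that $t+1-N\ge n_x$.

*Step 1: Cut where the state is small.* By (5), one of the $N$ times $\tau\in\{t+1-N,\dots,t\}$ satisfies $|x_\tau|^2(\mathbf v)\le c_1E(\mathbf v)/N$. There is a constant $c_2$ such that every state $\xi$ reachable from zero can be reached in $n_x$ steps by an input with $\|v\|^2\le c_2|\xi|^2$.

In each member of $\mathbf v$, replace the part before time $\tau$ by such an input, which reaches the same $x_\tau$. Call the result $\tilde{\mathbf v}$. All signals from time $\tau$ on are unchanged, including $z_t$. The new parts have total squared norm at most
$$
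\eta\triangleq c_1c_2E(\mathbf v)/N .
$$
Hence $b_s(\tilde{\mathbf v})\ge-\eta$ for $s\le\tau$. For $\tau\le s\le t+1$ we have $b_s(\mathbf v)\ge0$, and so
$$
b_s(\tilde{\mathbf v})=b_\tau(\tilde{\mathbf v})+b_s(\mathbf v)-b_\tau(\mathbf v)\ge-\eta-b_\tau(\mathbf v).
$$

*Step 2: Prepay with the removed part.* Let $\mathbf u$ be the union of $\mathbf v_{<\tau}$ and $\sqrt\eta\,v^\circ$. By (4), $b_\infty(\mathbf u)\ge b_\tau(\mathbf v)+\eta$. Since $b_\tau(\mathbf v)\ge0$, Lemma 3 applies to $\tilde{\mathbf v}$ and $\mathbf u$. As $z$ is scalar, we can choose $\alpha$ parallel to the vector of the outputs $z_t$ of the members. This gives
$$
|z_t|^2(\mathbf v)\le\gamma_\star^2\big(E(\mathbf u)+E(\tilde{\mathbf v})\big)\le\gamma_\star^2\big(E(\mathbf v)+\eta+\eta E(v^\circ)\big).
$$
By Theorem 1, inequality (13) holds with $C=c_1c_2(1+E(v^\circ))$.

(ii) Take two admissible inputs $v,v'$ of energy at most one, each with a chosen output time. After a delay and a truncation, both times equal $t$ and both inputs are supported on $[0,t]$. For $\theta\in[0,1]$, apply Lemma 3 to $\mathbf v=(\sqrt\theta\,v,\sqrt{1-\theta}\,v')$, $\mathbf u=0$, and $\alpha=(\sqrt\theta,\sqrt{1-\theta})$. It gives $\theta z_t(v)+(1-\theta)z_t(v')\in\mathcal R$. Taking closures shows that $\mathcal R$ is convex.

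The set $\mathcal R$ is also compact and symmetric. By Lemma 1 and part (i), its support function is $c\mapsto\inf_N\gamma_N(c)$, which proves the formula. ∎

We next extend part (i) to a dynamic IQC with terminal cost. Such an IQC is given by a filter
$$
\psi_{k+1}=A_\Psi\psi_k+B_\Psi(q_k,p_k),\qquad y_k=C_\Psi\psi_k+D_\Psi(q_k,p_k),\qquad\psi_0=0,
$$
and requires $\sum_{k<t}y_k^\top My_k+\psi_t^\top X\psi_t\ge0$ for all $t$. Writing a subscript $+$ for the successor state, this is the condition $b_t\ge0$ for the scalar supply
$$
\sigma(\psi,q,p)\triangleq y^\top My+\psi_+^\top X\psi_+-\psi^\top X\psi .
$$

We call the IQC *non-blocking* if there are matrices $F_1,F_2$ with $\sigma(\psi,q,F_1\psi+F_2q)\ge0$ for all $\psi$ and $q$. For example, this holds if $X=0$, $M=\operatorname{diag}(I,-I)$, and the feedthrough from $p$ to the second part of $y$ is invertible.

With $\chi=(\psi,x)$, the stability LMIs of [1, Theorem 1] for $\rho=1$ are equivalent to the existence of $P\succ0$ and $\mu\ge0$ with
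$$
\chi_+^\top P\chi_+-\chi^\top P\chi+\sigma-\mu|w|^2\prec0. \tag{14}
$$

**Corollary 1 (Dynamic IQCs).** *Consider (1) with a scalar output and one non-blocking IQC. In place of Assumptions 1 and 2, suppose that (14) is feasible and that $b_t>0$ for some input and some $t$. Let $\gamma_\star$ be the worst-case gain over all causal operators that satisfy this IQC and over all solutions of the loop. Define $\gamma_N$ by (7) with the state $\chi$ and the supply $\sigma$. Then (13) holds for some constant $C$.*

*Proof.* By (14), $\sigma$ is negative definite in $p$ when $\chi=0$ and $w=0$. Let $D^{qp}$ be the feedthrough from $p$ to $q$. A vector with $p=F_2D^{qp}p$ gives $\sigma\ge0$ at $\chi=0$, $w=0$, and must therefore be zero. Hence $p=F_1\psi+F_2q$ can be solved for every $(\chi,w)$. It follows that $\max_p\sigma$ is a positive semidefinite form in $(\chi,w)$.

Completing the square now gives $\sigma=|\tilde q|^2-|\tilde p|^2$, where $\tilde q$ is linear in $(\chi,w)$ and $(\chi,p,w)\mapsto(\chi,\tilde p,w)$ is linear and invertible. This defines a plant of the form (1) with state $\chi$, input $(\tilde p,w)$, and one block, whose LMIs (7) are congruent to the given ones.

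For $w=0$, inequality (14) is the strict bounded real inequality for this plant, so Assumption 1 holds. If the channel $w\to\tilde q$ were zero, then (3) would give $b_t\le0$ for all inputs. So Assumption 2 holds as well.

It remains to compare the true gains. Every closed-loop solution has nonnegative surplus. Conversely, take a trajectory on $[0,t]$ with $b_s\ge0$ for $s\le t+1$. Define an operator that reproduces its $p_k$ as long as $k\le t$ and the received $q_0,\dots,q_k$ agree with the trajectory, and that returns $F_1\psi_k+F_2q_k$ otherwise. This operator is causal and satisfies the IQC, and the trajectory extends to a solution of its loop. Thus the two problems have the same $\gamma_\star$, and Theorem 3 applies. ∎

### 4.3 Complexity

For $a=0$, Theorem 2 guarantees the factor $\sqrt{m+1}$. The next result shows that no efficient method has a better exponent unless $\mathrm P=\mathrm{NP}$. It also explains the restriction to scalar outputs in Theorem 3(i). Inapproximability results of this kind are known for the real structured singular value [11]. In our setting, the reduction must also control the energy that the blocks can store over time.

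**Theorem 4 (Complexity).** *Consider plants with rational data that satisfy Assumptions 1 and 2.*

*(i) Fix $\varepsilon\in(0,\frac12)$. It is NP-hard to compute a number $\hat\gamma$ with $\gamma_\star\le\hat\gamma\le m^{1/2-\varepsilon}\gamma_\star$, even for static plants with $a=0$, scalar blocks, and scalar $w$ and $z$.*

*(ii) For $m=1$, scalar $p,q,w$, and an output whose dimension is part of the data, it is NP-hard to decide whether $\gamma_\star^2$ exceeds a given rational number.*

*Proof.* (i) The exact cover problem asks whether $S\omega=\mathbf 1$ has a solution $\omega\in\{0,1\}^{n-1}$ for a given $0$–$1$ matrix $S$. It is NP-complete [12]. Put $H=(S\ \ \ S\mathbf 1-2\cdot\mathbf 1)$. The substitution $\xi=\pm(2\omega-\mathbf 1,1)$ shows that the instance is solvable if and only if $H\xi=0$ for some $\xi\in\{\pm1\}^n$.

Let $h=1+\operatorname{tr}(H^\top H)$ and $\Pi=I-H^\top H/h$, so that $0\prec\Pi\preceq I$. We build a static plant with $L$ stages. Stage $j$ has $2n$ scalar blocks, with inputs $q^j,\hat q^j\in\mathbb R^n$ and outputs $p^j,\hat p^j\in\mathbb R^n$. With $y^0=w$, set
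$$
q^j=y^{j-1}\mathbf 1,\qquad\hat q^j=\Pi p^j,\qquad y^j=\tfrac1n\mathbf 1^\top\hat p^j,\qquad z=\sum_{j=1}^Ly^j. \tag{15}
$$
Then $m=2nL$. The matrix $G^{qp}$ is strictly triangular, so $a=0$. Assumption 2 holds because $\Pi$ has no zero row.

If $H\xi=0$ for a sign vector $\xi$, choose $p^j=\operatorname{diag}(\xi)q^j$ and $\hat p^j=\operatorname{diag}(\xi)\hat q^j$. Then $y^j=w$ for all $j$, and so $\gamma_\star\ge L$.

Otherwise, every sign vector satisfies $|H\xi|\ge1$, and hence $|\Pi\xi|^2\le\xi^\top\Pi\xi\le n-1/h$. By convexity,
$$
|\Pi\xi|\le(1-\eta)\sqrt n\quad\text{for all }\xi\in[-1,1]^n,\qquad\eta\triangleq\frac1{2nh}.
$$
Take an admissible input with $E\le1$ and a time $t$. Let $n\beta_j\ge0$ be the sum of the entries of $b_t$ that belong to stage $j$. By (15), the supplies of this stage sum to at most $n\big((y^{j-1})^2-(y^j)^2\big)$ at every time. Therefore $\sum_j\beta_j\le1$.

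At time $t$, each scalar block satisfies $|p|\le|q|+\sqrt{b_t}$, because its surplus $b_{t+1}$ is nonnegative. Consequently, $p^j_t=y^{j-1}_t\xi+r$ for some $\xi\in[-1,1]^n$ and $|r|\le\sqrt{n\beta_j}$. Likewise, $|\hat p^j_t|\le|\Pi p^j_t|+\sqrt{n\beta_j}$. It follows that
$$
|y^j_t|\le|\hat p^j_t|/\sqrt n\le(1-\eta)|y^{j-1}_t|+2\sqrt{\beta_j}.
$$
Summing over $j$ gives $\eta\sum_{j=1}^L|y^j_t|\le1+2\sqrt L$, and so $\gamma_\star\le6nh\sqrt L$.

Let $L$ be the smallest integer with $L^\varepsilon>9n^2h$. It is polynomial in the size of the instance, and $m^{1/2-\varepsilon}\cdot6nh\sqrt L<L$. Hence $\hat\gamma\ge L$ if and only if the instance is solvable.

(ii) Take a graph on the vertices $0,\dots,n-1$, with $n\ge2$ and maximum cut size $\kappa\le n^2/4$. Put $a=1-n^{-3}$ and $\delta=1-a^2$. Let $q_k=ap_{k-1}+w_k$, and let $z_k$ have one entry $p_{k-i}-p_{k-j}$ for each edge $\{i,j\}$.

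Since $q_k^2\le p_{k-1}^2+w_k^2/\delta$, every admissible input satisfies $p_k^2\le E/\delta$ for all $k$. A convex function on a cube is maximal at a vertex, so $\gamma_\star^2\le4\kappa/\delta$.

For the lower bound, let $v$ have $w=0$ and let $p_{n-1},\dots,p_0$ be the signs of a maximum cut. Then $|z_{n-1}(v)|^2=4\kappa$ and $b_s(v)\ge-(1+n\delta)$ for all $s$. The input $u$ whose only nonzero values are $p_0=a/\delta$ and $w_1=1$ has $E(u)=1$ and $b_\infty(u)=1/\delta$. Lemma 2, with $\sqrt{\delta(1+n\delta)}\,u$ as prepayment, gives $4\kappa\le\gamma_\star^2\delta(1+n\delta)$. As $n\delta\le2/n^2$, we conclude that
$$
\kappa-\tfrac12\le\delta\gamma_\star^2/4\le\kappa .
$$
For an integer $K$, we thus have $\kappa\ge K$ if and only if $\gamma_\star^2>4(K-1)/\delta$. The former question is NP-complete [12]. ∎

## 5 Examples

All three examples are evaluated analytically. The first illustrates the benefit of one more horizon. The other two show that Theorem 3(i) does not extend to several blocks.

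**Example 1 (One additional horizon).** For $m=N=1$ and $a=0.9$, the plant (11) is
$$
q_k=0.9\,p_{k-1}+0.1\,w_k,\qquad z_k=w_{k-1}+19\,p_{k-2}.
$$
The two-horizon test gives $\gamma_1=20$, whereas $\gamma_\star=\sqrt{20}\approx4.47$. The bound (12) on $z_t$ uses only the horizon $t-1$. Hence Theorem 1 gives $\gamma_2=\gamma_\star$.

The remaining examples use a matrix of the kind familiar from the gap between the structured singular value and its upper bound [13]. Define $U$ on $\mathbb R^3$ by
$$
Uy\triangleq\tfrac1{\sqrt3}(y_3-y_1,\ y_1-y_2,\ y_2-y_3),\qquad\text{so that}\qquad|Uy|^2=|y|^2-\tfrac13(\mathbf 1^\top y)^2. \tag{16}
$$
We need two properties of $U$.

- **(U1)** When $y$ runs over the three cyclic shifts of $(1,-1,0)$, each $y_i^2$ and each $(Uy)_i^2$ sums to $2$.
- **(U2)** No $y\ne0$ satisfies $|(Uy)_i|\ge|y_i|$ for all $i$.

The first is a direct computation. For the second, (16) would force equality for all $i$, and thus $y_{i-1}=(1\pm\sqrt3)y_i$ with indices modulo $3$. No product of three numbers $1\pm\sqrt3$ equals one, so $y=0$.

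**Example 2 (Two blocks).** Consider the static plant $(q^1,q^2,z)=U(p^1,p^2,w)$, for which $a=1/\sqrt3$. By (16),
$$
b^1_{t+1}+b^2_{t+1}+\sum_{k\le t}\Big(z_k^2+\tfrac13(\mathbf 1^\top v_k)^2\Big)=\sum_{k\le t}w_k^2. \tag{17}
$$
Theorem 1 therefore gives $\gamma_N\le1$. The ensemble in (U1), placed at $t=0$, shows that $\gamma_N=1$ for all $N$.

We claim that $\gamma_\star<1$. Otherwise, there is a sequence of admissible inputs and times $t$ with $E\le1$ and $z_t^2\to1$. These inputs are bounded by (5). By (17), the signals $z_k$ and $\mathbf 1^\top v_k$ on $k<t$ tend to zero in $\ell_2$. Up to a vanishing error, the input before time $t$ thus has the form $\theta_k(-2,1,1)$. This gives $b^1_t=-\sum_{k<t}\theta_k^2+o(1)$.

Since $b^1_t\ge0$, the input before time $t$ tends to zero, and so does $b_t$. A limit point $y$ of $v_t$ then satisfies $|(Uy)_i|\ge|y_i|$ for $i=1,2$ and $|(Uy)_3|=1\ge|y_3|$. This contradicts (U2).

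**Example 3 (Three blocks).** Let $q=aUp+w$ and $z=p^1$, with three scalar blocks, $w_k\in\mathbb R^3$, and $a\in(0,1)$. The scaled small-gain level is $a$, since $U$ has norm and spectral radius one. Take for $p_0$ the three vectors in (U1), with $w_0=(1-a)Up_0$. This ensemble has $b_1=0$, $|z_0|^2=2$, and $E=6(1-a)^2$. Hence
$$
\gamma_N\ge\frac1{\sqrt3\,(1-a)}\qquad\text{for all }N.
$$

On the other hand, $|q_k|^2\le|p_k|^2+|w_k|^2/(1-a^2)$. An admissible input with $E\le1$ therefore has $b^i_t\le1/(1-a)$ for all $i$, and
$$
|p^i_t|\le|q^i_t|+\sqrt{b^i_t}\le|(Up_t)_i|+2/\sqrt{1-a}.
$$
By (U2) and compactness, there is an absolute constant $c>0$ with $\max_i(|y_i|-|(Uy)_i|)\ge c|y|$ for all $y$. Thus $\gamma_\star\le2/(c\sqrt{1-a})$, and
$$
\frac{\inf_N\gamma_N}{\gamma_\star}\ge\frac{c}{2\sqrt{3(1-a)}} .
$$
With three blocks, even the limit over all horizons can be conservative by the order $(1-a)^{-1/2}$ that appears in (9).

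## 6 Conclusion

For causal norm-bounded blocks and diagonal scalings, under Assumptions 1 and 2, we have determined the exact worst-case conservatism of the two-horizon energy-to-peak test. With one block and a scalar output, a terminal cost that remembers more horizons removes this conservatism in the limit. With many blocks, the exponent of $m$ in the guarantee cannot be improved in polynomial time unless $\mathrm P=\mathrm{NP}$.

The results concern the class of all causal operators that satisfy the given IQCs. For smaller classes, such as the constant parameters in the examples of [1], the numbers $\gamma_N$ remain upper bounds, but we make no claim about their tightness. It remains open whether the rate $1/N$ is optimal, and whether $\inf_N\gamma_N/\gamma_\star$ is bounded by an absolute constant for two blocks and a scalar output.

## Appendix: Technical Lemma

The following lemma adapts the required supply construction of Willems [14] to the forms in (7).

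**Lemma 4 (Storage functions).** *Let $A$ be Schur stable, $N\ge1$, and $\varepsilon>0$. Let $\ell_0,\ell_1,\dots$ be quadratic forms in $(x,v)$ with $\ell_j=\ell_N$ for $j\ge N$. Suppose that*
$$
\sum_{k=0}^t\ell_{t-k}(x_k,v_k)\le-\varepsilon\|v\|^2
$$
*for all $t$ and all inputs of (1) supported on $[0,t]$. Then there are symmetric matrices $P_1,\dots,P_N$ that satisfy (7) with $P_0=0$ and $P_{N+1}=P_N$.*

*Proof.* Add an auxiliary input $r$, so that $x_{k+1}=Ax_k+Bv_k+r_k$ with $x_0=0$. The matrix $A$ is Schur stable and only finitely many distinct forms occur. Hence there is a constant $c$, independent of $t$, with $\|x\|^2\le c(\|v\|^2+\|r\|^2)$ and
$$
\sum_{k=0}^t\ell_{t-k}(x_k,v_k)\le-\varepsilon\|v\|^2+c\,\|v\|\|r\|+c\,\|r\|^2
$$
for all $v,r$ supported on $[0,t]$. For small $\delta>0$ and large $K$, the forms $\tilde\ell_j\triangleq\ell_j+\delta(|x|^2+|v|^2)-K|r|^2$ therefore satisfy
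$$
\sum_{k=0}^t\tilde\ell_{t-k}(x_k,v_k,r_k)\le0\qquad\text{for all }t,\ v,\ r. \tag{18}
$$

For $j\ge1$, define
$$
W_j(\xi)\triangleq\inf\Big\{-\sum_{k=0}^s\tilde\ell_{j+s-k}(x_k,v_k,r_k)\ \Big|\ s\ge0,\ x_0=0,\ x_{s+1}=\xi\Big\}.
$$
Every $\xi$ can be reached through $r$, so $W_j(\xi)<\infty$. Continuing a trajectory with $j$ steps of zero input and applying (18) shows that $W_j(\xi)>-\infty$.

Each $W_j$ is a quadratic form. To see this, align the trajectories at their final time by padding them with zeros. They then form a vector space on which the cost is a quadratic form $Q$ with bilinear form $\langle\cdot,\cdot\rangle$. The map to the final state is linear, with a linear right inverse $J$ and kernel $\mathcal V$. Since $W_j$ is finite, $Q\ge0$ on $\mathcal V$, and the functional $\langle J\xi,\cdot\rangle$ is bounded on $\mathcal V$ in the seminorm $Q^{1/2}$. Thus $W_j(\xi)=Q(J\xi)-\|\langle J\xi,\cdot\rangle\|_*^2$, where the dual norm $\|\cdot\|_*$ is a Hilbert norm. So $W_j(\xi)=\xi^\top P_j\xi$ for a symmetric matrix $P_j$.

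By definition, $W_{N+1}=W_N$. Appending one step with $r=0$ to a trajectory that ends in $x$ gives
$$
W_j(Ax+Bv)\le W_{j+1}(x)-\tilde\ell_j(x,v,0)\qquad(j\ge1).
$$
For $j=0$, the same inequality with $W_0=0$ follows from (18). Since $\tilde\ell_j(x,v,0)=\ell_j(x,v)+\delta(|x|^2+|v|^2)$, the inequalities (7) hold strictly. ∎
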